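# The replica formula for deterministic CDMA signatures with diffuse asynchronous interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica method predicts the optimal performance of CDMA multiuser detection [2–4]. The prediction has been proved for independent random chips [5, 6], and Kabashima's belief propagation (BP) detector [1] attains it when density evolution has a single fixed point. Practical signatures, however, are deterministic. Message passing on such matrices has been analysed [9–11], but this does not determine the optimum when there are several fixed points, as in overloaded systems.

We prove the replica formula for the mutual information, at every load and noise level, for deterministic signatures with *diffuse* interference and independent, bounded, symmetric symbols. Diffuseness asks that products of the correlation matrix and its frequency shifts have small off-diagonal entries, that their traces converge and decorrelate at large shifts, and that the limiting spectrum have an exponential moment. For binary symbols and away from transition points, a BP detector with a bounded number of updates and an arbitrarily small fraction of pilots comes arbitrarily close to the optimal bit error rate. We verify diffuseness for explicit Legendre signatures at every integer load. We also deduce that, for independent bounded subcarrier gains, the formula is an upper bound for every orthogonal spreading matrix, and that real Fourier spreading attains it along all lengths. General synchronous deterministic signatures are not covered.

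## 1 Multiuser detection with fixed signatures

Kabashima [1] assumed random spreading codes and left other methods of code generation open. We consider
$$y=Sb+\sigma n,$$
where $S$ is a deterministic real matrix with $K$ columns and $n$ is standard Gaussian noise. The symbols $b_k$ are i.i.d., bounded and symmetric, with unit variance.

Put $W=S^{\mathsf T}S/\sigma^2$. The matched filter output $h=Wb+W^{1/2}z$, with $z$ standard Gaussian, is a sufficient statistic. We write
$$F(W)=I(b;y)/K,\qquad \tau=K^{-1}\mathrm{tr},\qquad \|A\|_2^2=\tau(A^*A).$$

Let $I_0(\eta)$ and $e(\eta)$ be the mutual information and the minimum mean square error of the scalar channel $\eta b+\sqrt\eta z$. For a spectral law $\mu$, define
$$\Psi(\eta)=I_0(\eta)+\frac12\int\log\bigl(1+(\lambda-\eta)e(\eta)\bigr)\,\mu(d\lambda),\qquad \Psi^*(\mu)=\min_{\eta\ge0}\Psi(\eta).\tag{1}$$
This is the replica prediction of [3, 4], written without the R-transform. For the Marchenko–Pastur law at load $\beta$, its stationary points solve Tanaka's equation $1/\eta=\sigma^2+\beta e(\eta)$.

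Give user $k$ a real number $x_k$, to be thought of as its delay in units of the signature duration. Put $X=\mathrm{diag}(x_k)$ and, for $\xi\in\mathbb R^r$,
$$W_s=\exp(isX)\,W\exp(-isX),\qquad W[\xi]=W_{\xi_1}\cdots W_{\xi_r}.$$

**Definition.** A sequence $(W,X)$ with $K\to\infty$ is *diffuse* if the following hold for all tuples $\xi,\xi'$.

- **(H1)** $\tau(W[\xi])\to w(\xi)$, and $w$ is continuous. The numbers $w(0,\dots,0)$ are the moments of a law $\mu\ne\delta_0$ with an exponential moment.
- **(H2)** $w(\xi,\xi'+s)\to w(\xi)w(\xi')$ as $|s|\to\infty$, where $s$ is added to every entry of $\xi'$.
- **(H3)** $K^{-1}\sum_k\max_{l\ne k}|W[\xi]_{kl}|\to0$.

Condition (H3) is an incoherence condition of the kind used in [9, 10], with no rate required. Condition (H2) makes the interference spread over a continuum of delays.

**Theorem 1.** *Let $(W,X)$ be diffuse.*

*(a) $F(W)\to\Psi^*(\mu)$.*

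*(b) Suppose that $b_k=\pm1$ and that $\Psi$ has a unique minimiser $\eta^*$. Let $Q$ be the Gaussian tail function. Every detector has bit error rate (BER) at least $Q(\sqrt{\eta^*})-o(1)$, even if it is told the symbols of $o(K)$ prescribed users.*

*Conversely, for each $\varepsilon>0$ there are a number of updates $t$ and pilot sets $\mathcal P$ of at most $\varepsilon K$ users such that, for all large $K$, the detector of Section 2 satisfies*
$$\mathrm{BER}\le Q(\sqrt{\eta^*})+\varepsilon,\qquad K^{-1}\mathbb E\bigl\|m^t-\mathbb E[b\mid y,b_{\mathcal P}]\bigr\|^2\le\varepsilon .$$

The minimiser is unique at all but countably many noise levels. Each update solves one linear system. If $\|W\|$ is bounded, a bounded number of multiplications by $W$ suffices in total.

For time-invariant systems only the frequency response needs to be examined. Fix $d$, and let $\Lambda_N(\theta)=\overline{\Lambda_N(-\theta)}$ be a bounded positive semidefinite $d\times d$ matrix function on the circle. A packet of length $n$ has the block Toeplitz matrix $W=(\hat\Lambda_N(k-l))_{k,l\le n}$ of its Fourier coefficients. Users in block $k$ are given the delay $k/N$. The case $d=1$ is the intersymbol interference channel.

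**Corollary 2.** *Suppose that for every $\xi$,*
$$\frac1d\int\mathrm{tr}\prod_u\Lambda_N(\theta+\xi_u/N)\,\frac{d\theta}{2\pi}\to w(\xi),\tag{2}$$
*with $w$ as in (H1) and (H2). Then there are $n_N$ such that packets of any lengths $n\ge n_N$ form a diffuse sequence.*

**Corollary 3.** *Let $\chi$ be the Legendre symbol modulo a prime $p\to\infty$, and let $N=\lfloor p/\log p\rfloor$. Use as signatures all chip shifts of the $d$ waveforms*
$$g_j(t)=N^{-1/2}\chi(jN+t),\qquad 0\le t<N,\quad 1\le j\le d,$$
*so that the load is $d$. For sufficiently long packets, Theorem 1 applies with $\mu=(1-1/d)\delta_0+\nu/d$, where $\nu$ is the Gamma law of shape $d$ and scale $\sigma^{-2}$.*

The last result concerns synchronous multicarrier spreading. Gains taking two values, one of them zero, describe random subsampling.

**Theorem 4.** *Let $D$ be diagonal, with i.i.d. nonnegative entries of a bounded law $\mu\ne\delta_0$. For every $K$ and every orthogonal $K\times K$ matrix $H$,*
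$$\mathbb E\,F(H^{\mathsf T}DH)\le\Psi^*(\mu).$$
*If $H$ is the real Fourier matrix or the DCT-II matrix, the left side tends to $\Psi^*(\mu)$ as $K\to\infty$ through all integers.*

## 2 Delay profiles and belief propagation

We use the matrix I-MMSE relation [21]. If $\mathcal E(V)$ is the error covariance of the posterior mean, then
$$\frac{d}{ds}F(V+sM)=\frac12\tau\bigl(M\mathcal E(V+sM)\bigr),\qquad 0\preceq\mathcal E\preceq I,\tag{3}$$
and $\mathcal E$ is nonincreasing in the semidefinite order. The same holds conditionally on pilots. In particular, $|F(V)-F(V')|\le\frac12\|V-V'\|_2$.

**Truncation.** The matrix $\min(W,\kappa)$ is again diffuse. Indeed, polynomials are dense in every $L^r(\mu)$. By Hölder's inequality, products of shifts of $\min(W,\kappa)$ are therefore approximated in $\limsup\|\cdot\|_2$ by the corresponding products for a polynomial in $W$, uniformly in $\xi$. Conditions (H1)–(H3) pass to such limits.

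Truncation changes $F$ and $\Psi$ by at most $\frac12\int(\lambda-\kappa)_+d\mu+o(1)$. The receiver can simulate it by filtering $h$ and adding noise. We therefore assume that $\|W\|$ is bounded until the proof of Theorem 1(b).

**The system seen from one user.** Form a Hilbert space from symbols $[\xi]$, with inner product
$$\langle[\xi],[\xi']\rangle=\lim\tau(W[\xi]^*W[\xi']).$$
Let $\Omega$ be the empty symbol. The rule $\mathsf W[\xi]=[0,\xi]$ defines a bounded positive operator, whose spectral law in $\Omega$ is $\mu$. By (H1), the shifts $[\xi]\mapsto[\xi+s]$ form a strongly continuous unitary group $\exp(is\mathsf X)$, and $\mathsf X\Omega=0$.

For $v=[\xi]-w(\xi)\Omega$, condition (H2) gives $\langle v,\exp(is\mathsf X)v\rangle\to0$. These vectors span a dense subspace of $\Omega^\perp$. Hence
$$\mathsf X\text{ has no eigenvector in }\Omega^\perp.\tag{4}$$

An *expression* $A(W,X)$ is built from $W$ and matrices $f(X)$, with $f$ real, bounded and continuous. The allowed operations are sums, products and continuous functions of symmetric expressions. Fix a period $L$, and call $A$ *periodic* if all its functions $f$ have this period. Define
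$$\Delta A(x)=\langle\Omega,A(\mathsf W,x+\mathsf X)\Omega\rangle .$$
Note that $\Delta(fAg)=fg\,\Delta A$.

**Lemma 5.** *For every expression $A$ and every $x$,*
$$K^{-1}\sum_kA(W,x+X-x_k)_{kk}\to\Delta A(x).\tag{5}$$
*If $A$ is periodic, then $\Delta A$ is continuous and periodic, and*
$$K^{-1}\sum_k\max_l|A_{kl}-\Delta A(x_k)\delta_{kl}|\to0.\tag{6}$$

*Proof.* On matrices with the norm $\|\cdot\|_2$, let $W$ act by left multiplication, and let $\mathsf X_K$ multiply entry $(l,k)$ by $x_l-x_k$. The left side of (5) is $\langle I,A(W,x+\mathsf X_K)I\rangle$.

Since $\exp(is\mathsf X_K)W[\xi]=W[\xi+s]$, Lévy's continuity theorem gives weak convergence of the spectral measure of $\mathsf X_K$ in any fixed combination $v$ of the $W[\xi]$. So $f(x+\mathsf X_K)v$ and its limiting counterpart can be approximated simultaneously by replacing $f$ with a trigonometric polynomial. The result is again a combination of the $W[\xi]$. Induction on the number of factors proves (5) for products, and polynomial approximation proves it in general.

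The same weak convergence and (4) give $K^{-1}\sum_k|W[\xi]_{kk}-w(\xi)|^2\to0$. Together with (H3), this proves (6) for $W[\xi]\exp(isX)$. Every periodic expression is a uniform norm limit of combinations of these. ∎

**The profile map.** Put $\Gamma(\eta)=1/e(\eta)-\eta$, so that $\Gamma(0)=1$. The derivative $-e'$ is the mean square of the posterior variance. For bounded symbols and $\eta>0$ this variance is not constant, so $\Gamma'>0$.

For a bounded Borel profile $\eta(x)\ge0$, put $\gamma=\Gamma(\eta)$ and
$$\rho_\gamma(x)=\langle\Omega,(\mathsf W+\gamma(x+\mathsf X))^{-1}\Omega\rangle,\qquad \mathcal T\eta=1/\rho_\gamma-\gamma .$$
Let $v$ be the projection of $\mathsf W\Omega$ onto $\Omega^\perp$. The Schur complement formula gives
$$\mathcal T\eta(x)=\int\lambda\,d\mu-\bigl\langle v,(\mathsf W_\perp+\gamma(x+\mathsf X_\perp))^{-1}v\bigr\rangle .\tag{7}$$

Thus $\mathcal T$ preserves order, commutes with translations, and satisfies $0<\mathcal T0\le\mathcal T\eta\le\int\lambda\,d\mu$. It is also continuous under bounded pointwise convergence. By (4), countably many exceptional points do not affect that convergence in (7). Consequently, **$\mathcal T\eta$ is a continuous function whenever $\eta$ is monotone or continuous.**

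For constant $\eta$, differentiating (1) gives
$$\Psi'(\eta)=\frac12\Gamma'(\eta)\left[\int\frac{\mu(d\lambda)}{\lambda+\Gamma(\eta)}-e(\eta)\right].\tag{8}$$
This has the sign of $\eta-\mathcal T\eta$. Hence minimisers of $\Psi$ exist, are positive, and are fixed points of $\mathcal T$.

**The detector.** We use the form of BP suited to general spectra [14], with variances that depend on the delay. Let $a(x)\ge0$ be continuous and periodic. The pilots are the users with $a(x_k)>0$.

Functions of $x$ act as diagonal matrices. Starting from $\gamma_0=1$ and $v^0=0$, set
$$\begin{aligned}
R_t&=(W+\gamma_t)^{-1}, & \hat b^t&=R_t(h+\gamma_tv^t),\\
\eta_t&=\rho_{\gamma_t}^{-1}-\gamma_t+a, & u^t&=\rho_{\gamma_t}^{-1}\hat b^t-\gamma_tv^t+ab+\sqrt a\,z^t,\\
\gamma_{t+1}&=\Gamma(\eta_t), & v^{t+1}&=\gamma_{t+1}^{-1}\bigl(m^t/e(\eta_t)-u^t\bigr).
\end{aligned}\tag{9}$$
Here $z^t$ is fresh standard Gaussian noise generated by the receiver. The entry $m_k^t$ is the scalar posterior mean for the observation $u_k^t$ at level $\eta_t(x_k)$. For binary symbols, $m_k^t=\tanh u_k^t$ and the decision is its sign.

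The profiles obey the density evolution
$$\eta_t=\mathcal T\eta_{t-1}+a,\qquad\eta_{-1}=0.\tag{10}$$

## 3 Propagating beliefs in a deterministic dense graph

We show that $u_k^t$ behaves as the output of a scalar Gaussian channel. All expressions in this section are periodic. We call $A$ *hollow* if $\Delta A=0$.

Let $G$ be a connected multigraph with even degrees, in which each edge $uv$ carries an expression $A^{uv}$. Define
$$U(G)=K^{-1}\sum_{j:V(G)\to[K]}\ \prod_{uv}A^{uv}_{j(u)j(v)} .$$
Let $U^{\ne}(G)$ be the same sum over injective $j$. A vertex weight $f(x_{j(v)})$ counts as a loop.

Mingo and Speicher [13] proved that $|U(G)|\le\prod\|A^{uv}\|$ for every connected bridgeless graph, which includes our case. By inclusion–exclusion, $U^{\ne}(G)$ is a signed sum of $U$ over quotients of $G$, so it is also bounded.

**Lemma 6.** *(a) Replacing a loop $A$ by $\Delta A(X)$ changes $U$ and $U^{\ne}$ by $o(1)$.*

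*(b) If two distinct vertices are joined by three edge-disjoint paths, then $U^{\ne}(G)\to0$.*

*Proof.* Let $C$ be a loop or a simple cycle whose edges can be deleted without disconnecting $G$. Write $U(G)=K^{-1}\sum_jc(j)\phi(j)$, where $j$ labels the vertices of $C$ and $c(j)$ is the product along $C$. The sum $\sum_j\phi(j)^2$ is the graph sum of two copies of $G-C$ glued at these vertices, so it is $O(K)$. For a loop, Cauchy–Schwarz and (6) prove (a).

For a longer cycle, $\sum_{j\text{ nonconstant}}c(j)^2=o(K)$. To see this, choose an edge with unequal labels and bound it by the largest off-diagonal entry in its row. Then sum along the remaining path, using that rows and columns have bounded norm, and apply (6). Cauchy–Schwarz now gives
$$U(G)=U(G/C)+o(1),\tag{11}$$
where $G/C$ identifies the vertices of $C$ and keeps all edges.

Call two vertices equivalent if no cut of at most two edges separates them, and let $\bar G$ identify equivalent vertices. We prove $U(G)=U(\bar G)+o(1)$ by induction on the number of vertices.

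By (a), loops can be absorbed into adjacent edges. A vertex of degree two is alone in its class, and it can be summed out in both graphs. Otherwise all degrees are at least four, so the complement of a spanning tree contains a cycle $C$. The vertices of $C$ are equivalent, so $\overline{G/C}=\bar G$, and (11) completes the induction.

Finally, let $u,v$ be the vertices in (b). Expand the indicator of injectivity, keeping the factor $1-\delta_{j(u)j(v)}$ intact. Each term has the form $\pm[U(G')-U(G'/uv)]$, where $u$ and $v$ are equivalent or equal in $G'$. Every such term tends to zero. ∎

Thus only *cacti* contribute to injective sums. These are the graphs in which every edge lies on exactly one simple cycle.

Let $\zeta_k$ be i.i.d. symmetric random vectors with all moments finite. Consider finitely many fields
$$p^s=A_s\phi_s,\qquad(\phi_s)_k=\phi_s(p_k^1,\dots,p_k^{s-1},\zeta_k;x_k).$$
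Here $A_s$ is hollow and $\phi_s$ is an odd polynomial in $(p,\zeta)$. Throughout, the coefficients of polynomials are continuous periodic functions of $x$.

Under $\mathbb E_x$, let $(p^s)$ be centred Gaussian and independent of $\zeta$, with covariance defined recursively by
$$\mathbb E_xp^rp^s=\Delta(A_rD_{rs}A_s^{\mathsf T})(x),\qquad D_{rs}(x)=\mathbb E_x\phi_r\phi_s .\tag{12}$$

**Lemma 7.** *Suppose that $\mathbb E_x[\partial\phi_s/\partial p^r]=0$ for all $r<s$ and all $x$. Then for every polynomial $\psi$,*
$$K^{-1}\sum_k\bigl[\mathbb E\psi(p_k,\zeta_k;x_k)-\mathbb E_{x_k}\psi\bigr]\to0 .$$

*Proof.* Consider rooted trees $T$ with hollow matrices on the edges and polynomial weights $c_v(\zeta;x)$ on the vertices. Let $Z_T(k)$ be the sum, over injective labellings with root label $k$, of the product of all entries and weights.

A *branch* is such a tree whose root has degree one and weight one, and whose other vertices satisfy
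$$c_v(-\zeta;x)=(-1)^{\deg v}c_v(\zeta;x),\qquad \mathbb Ec_v(\zeta;x)=0\ \text{ if }\deg v\le2 .$$
A *bouquet* is a tree formed by joining branches at their roots.

In a joint moment of tree sums, coinciding labels glue the trees into a connected graph. By the parity condition and the symmetry of $\zeta$, only graphs with even degrees have nonzero weight. The same holds for the unrestricted tree expansions of the $p^s$. All these vectors therefore have bounded empirical moments of every order.

Write $u\approx v$ if $K^{-1}\mathbb E\|u-v\|^2\to0$. On these vectors, the relation is preserved by bounded matrices and, by Hölder's inequality, by entrywise products.

*Step 1: moments of bouquets.* Suppose that several bouquets glue into a cactus with nonzero weight. Each component left after deleting the root is attached to the root by exactly two edges. It therefore consists of two branches $\alpha,\alpha'$, which come from different bouquets. Let $j,j'$ be their vertices adjacent to the root. We claim that $j=j'$.

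Suppose not, and delete the edges of the cycle through the root, $j$ and $j'$. This separates the vertices of that cycle. There are two cases.

- If both cycle edges at $j$ belong to $\alpha$, then $\alpha'$ cannot reach the piece containing $j$. This piece either contains an unglued leaf or is a single unglued vertex of degree two. The weight is then zero.
- Otherwise all non-root vertices of $\alpha$ lie in this piece. Both cycle edges at $j'$ then belong to $\alpha'$, and the first case applies at $j'$.

Hence $j=j'$. Repeating the argument below $j$ shows that the cactus is a tree with every edge doubled.

A proper quotient of a doubled tree contains either a hollow loop or a doubled cycle, so Lemma 6 makes its injective sum negligible. We may therefore drop injectivity and sum out the leaves using Lemma 6(a).

The result is a sum over pairings of branches from different bouquets. Each pair contributes
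$$C_{\alpha\alpha'}=\Delta(ADA'^{\mathsf T}),\tag{13}$$
where $A,A'$ are the root edges and $D(x)$ is the limiting joint moment of the two weighted subtrees below them. This is the moment formula for Wick products of Gaussian variables that have covariance $C(x_k)$ and are independent of $\zeta_k$. Applying it to a squared difference gives, for a bouquet $Y$,
$$Z_Y\approx\ :\!\prod_{\alpha\in Y}Z_\alpha\!:\ .\tag{14}$$

*Step 2: multiplication by a hollow matrix.* Give the root $j$ of a bouquet $Y$ a weight $c$, and attach $j$ to a new root by a hollow edge $A$. Suppose that the result is a branch $\alpha$. We claim that $A(cZ_Y)\approx Z_\alpha$.

The difference consists of terms in which the new root shares its label with a vertex of $Y$. If that vertex is $j$, the term contains $A_{kk}$ and is negligible by (6).

Otherwise the graph has one cycle, which passes through the root and $j$. In its second moment, two copies are glued. The vertex $j$ either has a weight of mean zero or has a subtree off the cycle, whose leaves have mean zero. For the weight to be nonzero, $j$ or such a leaf must be glued to the second copy. This gives a third edge-disjoint path from $j$ to the root, and Lemma 6(b) applies.

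*Step 3: induction.* Suppose that $p^1,\dots,p^{s-1}$ are $\approx$ finite sums of branches, with covariance (12). Expand
$$\phi_s=\sum_{\mathbf n}c_{\mathbf n}(\zeta;x):\!p^{\mathbf n}\!:\ .$$
Oddness gives the parity condition. Oddness and the hypothesis on derivatives give $\mathbb Ec_{\mathbf n}=0$ for $|\mathbf n|\le1$. By (14) and Step 2, $p^s$ is $\approx$ a finite sum of branches. Formula (13) gives its covariances (12), and Step 1 gives all joint moments. ∎

**Proposition 8.** *Fix $t$ and choose $k$ uniformly. The law of $(u_k^t,b_k,x_k\bmod L)$ is within $o(1)$, in Wasserstein-2 distance, of the law in which*
$$u_k^t=\eta_t(x_k)b_k+\sqrt{\eta_t(x_k)}\,g$$
*with $g$ an independent standard Gaussian. For every positive semidefinite periodic expression $M$,*
$$K^{-1}\mathbb E\|M^{1/2}(\hat b^t-b)\|^2=\tau(MR_t)+o(1).\tag{15}$$

*Proof.* Put $q^t=v^t-b$ and $r^t=u^t-\eta_tb$. Then $q^0=-b$, and (9) becomes
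$$r^t=A_tq^t+B_tz+\sqrt a\,z^t,\qquad q^{t+1}=f_t(r^t,b;x),$$
where
$$A_t=(\rho_{\gamma_t}^{-1}R_t-I)\gamma_t,\qquad B_t=\rho_{\gamma_t}^{-1}R_tW^{1/2},\qquad f_t=\frac{(m-b)/e(\eta_t)-r}{\gamma_{t+1}}$$
and $m$ is the scalar posterior mean at $\eta_tb+r$. The matrix $A_t$ is hollow. The function $f_t$ is odd in $(r,b)$ and uniformly Lipschitz in $r$.

For $r\sim N(0,\eta_t)$ we have $\mathbb E\,\partial_rm=e(\eta_t)$. Gaussian integration by parts therefore gives
$$\mathbb E\,\partial_rf_t=0,\qquad\mathbb Ef_t^2=1/\gamma_{t+1}.$$

First replace the $f_t$ by odd polynomials whose derivatives have mean zero. Apply Lemma 7 with $\zeta=(b,z,z^0,\dots,z^t)$, splitting every matrix as $(A-\Delta A)+\Delta A$. In the limiting law, $r^t$ is Gaussian and independent of $b$. By integration by parts, $q^t$ is uncorrelated with every Gaussian field and with $z$. So for any periodic $A,B$, formula (12) gives
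$$\mathbb E_x(Aq^t+Bz)^2=\Delta(AD_tA^{\mathsf T}+BB^{\mathsf T})(x),\qquad D_t=\mathbb E_x(q^t)^2.\tag{16}$$

When $D_t=1/\gamma_t$, the identity $R_t(W+\gamma_t)R_t=R_t$ shows that $r^t$ has variance $\rho_{\gamma_t}^{-1}-\gamma_t+a=\eta_t$. Since $\hat b^t-b=R_t(\gamma_tq^t+W^{1/2}z)$, the same identity gives (15).

We now choose the polynomials successively. Let $\tilde\eta_t(x)$ be the variance in the polynomial iteration. By (16) and induction, it is uniformly as close to $\eta_t>0$ as we wish. Project $f_t$ onto polynomials of large degree under $r\sim N(0,\tilde\eta_t)$, and remove the component along $r$.

The resulting $\tilde f_t$ is odd, has continuous coefficients, and has a derivative of mean zero. By compactness in $x$, it is uniformly close to $f_t$ in $L^2$. The limiting laws are determined by their moments, so Lemma 7 extends to the test function $(f_t-\tilde f_t)^2$. Finally,
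$$\|f_t(r^t)-\tilde f_t(\tilde r^t)\|\le C\|r^t-\tilde r^t\|+\|(f_t-\tilde f_t)(\tilde r^t)\|.$$
The two iterations can thus be made arbitrarily close in limiting mean square, which proves both assertions. ∎

## 4 Travelling density evolution and the equilibrium

A constant profile stops at the smallest fixed point of $\mathcal T$. We show that a profile with a front does not. The key is an exact identity that holds for every spectrum.

**Lemma 9.** *Let $\gamma\ge1$ be continuous and nonincreasing, with finite limits $\gamma_\pm$ at $\pm\infty$. Then*
$$-\int\rho_\gamma(x)\,d\gamma(x)=\int\log\frac{\lambda+\gamma_-}{\lambda+\gamma_+}\,\mu(d\lambda).\tag{17}$$

*Proof.* The chain rule for continuous functions of bounded variation gives
$$d\log\det(W+\gamma(s+X))=\sum_k(W+\gamma(s+X))^{-1}_{kk}\,d\gamma(s+x_k).$$
Integrate over $s$, substitute $x=s+x_k$ in the $k$th term, and divide by $K$. Now apply (5) and dominated convergence. ∎

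**Proposition 10.** *Let $\eta^*$ be the smallest global minimiser of $\Psi$, and let $0<\varepsilon<\eta^*$. One can choose $L$, $a$ and $t$ so that there are at most $\varepsilon K$ pilots and $\eta_t(x)\ge\eta^*-\varepsilon$ for all $x$.*

*Proof.* By Sard's theorem, $\Psi$ has a regular value strictly between $\Psi^*$ and $\min_{[0,\eta^*-\varepsilon]}\Psi$. Let $c$ be the first point where it is attained. By (8),
$$\eta^*-\varepsilon<c,\qquad\mathcal Tc>c,\qquad\Psi(\eta)>\Psi(c)\ \text{ for }\eta<c.\tag{18}$$

*An infinite seed.* Let $\varphi$ equal $c$ on $(-\infty,-1]$, vanish on $[0,\infty)$, and be linear in between. Define
$$\psi_0=\varphi,\qquad\psi_{j+1}=\max\{\varphi,\min(c,\mathcal T\psi_j)\}.$$
These profiles are nonincreasing in $x$. They increase with $j$ to a profile $\psi$ satisfying $\psi=\max\{\varphi,\min(c,\mathcal T\psi)\}$. Since $\psi$ is monotone, $\mathcal T\psi$ is continuous, and hence so is $\psi$.

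Put $\gamma=\Gamma(\psi)$ and $c_+=\psi(+\infty)$. Wherever $\psi<c$ we have $\mathcal T\psi\le\psi$, so
$$\rho_\gamma=\frac1{\mathcal T\psi+\Gamma(\psi)}\ge e(\psi).$$
The measure $d\gamma$ is carried by this set. Lemma 9 therefore gives
$$\int\log\frac{\lambda+\Gamma(c)}{\lambda+\Gamma(c_+)}\,d\mu\ \ge\ \int_{c_+}^ce(\eta)\Gamma'(\eta)\,d\eta .$$
By (8), this says $\Psi(c)\ge\Psi(c_+)$. Then (18) forces $c_+=c$, so $\psi\equiv c$.

*A finite seed.* Since $\mathcal Tc>c$, there is a $j$ with $\mathcal T\psi_j>c$ on $[0,1]$. Approximate $\varphi$ from below by continuous functions $\varphi_\ell$ supported in $[-\ell,0]$. Their iterates increase to $\psi_j$ as $\ell\to\infty$. By Dini's theorem, we can fix $\ell$ so that the $(j+1)$st iterate from $\varphi_\ell$ equals $c$ on $[0,1]$.

*Periodic seeds.* Take $L>(\ell+2)\max(1,1/\varepsilon)$. Let $a$ equal $c$ on $[-\ell,0]$ and vanish outside $[-\ell-1,1]$, modulo $L$. A common shift of all delays leaves $W_s$ unchanged. Averaging over this shift shows that some choice has at most $\varepsilon K$ pilots.

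The solution of (10) increases to a profile $\eta_\infty=\mathcal T\eta_\infty+a$. Suppose that $\eta_\infty\ge c$ on $[x-\ell,x]$, as is true for $x=0$. Then $\eta_\infty$ dominates $\varphi_\ell(\cdot-x)$ and all its iterates, so $\eta_\infty\ge c$ on $[x,x+1]$. Induction and periodicity give $\eta_\infty\ge c$ everywhere. Dini's theorem, applied to $\min(\eta_t,c)$, finishes the proof. ∎

**Proof of Theorem 1(a).** Put $V=sW+s'I$ with $s>0$ and $s'\ge0$. This matrix is diffuse. Let $\Psi_{s,s'}$ be its potential, $\Psi^*(s,s')$ the minimum, and $\eta^*$ the smallest minimiser.

Revealing at most $\varepsilon K$ pilots lowers $F(V)$ by
$$K^{-1}I(b_{\mathcal P};y)\le\frac1{2K}\sum_{k\in\mathcal P}V_{kk}\le\frac12\sqrt\varepsilon\,\|V\|_2 .\tag{19}$$

Let $M$ be $W$ or $I$, and write $M(\lambda)$ for $\lambda$ or $1$ respectively. By (3), the information given the pilots is concave in the direction $M$. Its slope is at most half the $M$-weighted error of any estimator. Apply Propositions 8 and 10 to $V$, use (19), and let $\varepsilon\to0$. For every $\delta>0$ this gives
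$$\limsup_K\,[F(V+\delta M)-F(V)]\le\frac\delta2\int\frac{M(\lambda)\,\mu(d\lambda)}{s\lambda+s'+\Gamma(\eta^*)} .\tag{20}$$

The coefficient of $\delta$ is the corresponding partial derivative of $\Psi_{s,s'}(\eta)$ at $\eta=\eta^*$. The function $\Psi^*$ is concave and Lipschitz in $(s,s')$. Wherever its partial derivative exists, it equals this coefficient.

Let $\bar F(s,s')$ be any subsequential limit of the uniformly Lipschitz functions $F(sW+s'I)$. By (20), $\bar F-\Psi^*$ is nonincreasing along the path from $(0,0)$ to $(1,0)$ to $(1,\infty)$. It vanishes at the origin. At the other end,
$$\bar F(1,s')\ge I_0(s'),\qquad\Psi^*(1,s')\le\Psi_{1,s'}(s')=I_0(s')+\frac12\int\log(1+\lambda e(s'))\,d\mu .$$
Since $e(s')\to0$, the limit of $\bar F-\Psi^*$ is nonnegative. It therefore vanishes on the whole path, including at $(1,0)$. Letting $\kappa\to\infty$ removes the truncation. ∎

Distinct minimisers give distinct slopes in the direction $W$. Concavity in $s$ thus also shows that uniqueness fails at only countably many noise levels.

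**Proof of Theorem 1(b).** Now $W$ may be unbounded. By uniqueness, the minimisers for $\min(W,\kappa)$ tend to $\eta^*$ as $\kappa\to\infty$. Likewise, the minimisers $\eta_\delta$ for $W+\delta I$ tend to $\eta^*$ as $\delta\to0$. Moreover,
$$\Psi^*(1,\delta)-\Psi^*(1,0)\ge\Psi_{1,\delta}(\eta_\delta)-\Psi_{1,0}(\eta_\delta)\ge\tfrac\delta2e(\eta_\delta).$$

Let $\bar m=\mathbb E[b\mid y,b_{\mathcal P}]$ for any prescribed set with $|\mathcal P|\le2\varepsilon K$. Concavity, (19) and part (a) give
$$\liminf K^{-1}\mathbb E\|b-\bar m\|^2\ge e(\eta_\delta)-C\sqrt\varepsilon/\delta .$$
With $\delta=\varepsilon^{1/4}$, the right side tends to $e(\eta^*)$ as $\varepsilon\to0$.

Run the detector after a sufficiently high truncation, so that $\eta_t\ge c:=\eta^*-2\varepsilon$, and let $\mathcal P$ contain its pilots. By Proposition 8, its BER is at most $Q(\sqrt c)+o(1)$ and its mean square error is at most $e(c)+o(1)$. The orthogonality relation
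$$\mathbb E\|m^t-\bar m\|^2=\mathbb E\|b-m^t\|^2-\mathbb E\|b-\bar m\|^2$$
then proves the second half of (b), after decreasing $\varepsilon$.

For the first half, include the $o(K)$ given users in $\mathcal P$, and degrade every $u_k^t$ to level exactly $c$. The same relation shows that the resulting soft decisions are close to $\bar m$. The optimal BER is $(2K)^{-1}\sum_k\mathbb E(1-|\bar m_k|)$, so it approaches $Q(\sqrt{\eta^*})$ as $K\to\infty$ and then $\varepsilon\to0$. A detector with fewer pilots cannot do better. ∎

When $\|W\|$ is bounded, each $R_t$ is approximated in norm by a polynomial in $W+\gamma_t$ of bounded degree. The updates are Lipschitz, which gives the stated computational cost.

## 5 Time-invariant and Fourier spreading

**Proof of Corollary 2.** The matrix $W_s$ has symbol $\Lambda_N(\theta+s/N)$. Let $\Phi$ be the product of symbols in (2).

For fixed $N$, the entries of the infinite Toeplitz matrix that cross the ends of the packet have squared sum $o(n)$. Hence $W[\xi]$ and the block Toeplitz matrix of $\Phi$ differ by $o(1)$ in $\|\cdot\|_2$ as $n\to\infty$, uniformly over $\xi$ of a given length. Choose $n_N$ so that this error is at most $1/N$ for tuples of length at most $N$. Then (H1) and (H2) hold.

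Consider the measure
$$d^{-1}\sum_j\bigl\|\hat\Phi(j)-w(\xi)\delta_{j0}I\bigr\|_F^2\ \delta_{j/N}.$$
By Parseval's identity and (2), its Fourier transform converges to a continuous function. By (H2), that function vanishes at infinity. The measures therefore converge weakly to an atomless measure, and their largest atom tends to zero. This gives (H3). ∎

**Proof of Corollary 3.** Put $G_j(\theta)=\sum_tg_j(t)\exp(it\theta)$. The symbol is $\sigma^{-2}\bar GG^{\mathsf T}$, so the trace in (2) is
$$\sigma^{-2r}\prod_{u=1}^r\sum_jG_j(\theta+\xi_u/N)\,\overline{G_j(\theta+\xi_{u+1}/N)},\qquad\xi_{r+1}=\xi_1 .$$
Its degree is less than $p$ for large $p$. We may therefore replace the integral by the average over $\theta=2\pi\omega/p$.

We use the Gauss sum expansion familiar from Fekete polynomials [23]. Up to a unimodular factor that does not depend on $s$, and hence cancels above, $G_j(2\pi\omega/p+s/N)$ equals $\sum_l\chi(\omega+l)a_{js}(l)$, where
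$$a_{js}(l)=(pN)^{-1/2}\sum_{t<N}\exp\bigl(ist/N-2\pi il(jN+t)/p\bigr).$$
These coefficients satisfy $\max_l|a_{js}(l)|\le\sqrt{N/p}\to0$ and $\sum_l|a_{js}(l)|=O(\log^{3/2}p)$. For large $p$, orthogonality gives
$$\sum_la_{js}\overline{a_{j's'}}=\delta_{jj'}\int_0^1\exp(i(s-s')u)\,du+o(1),\qquad\sum_la_{js}a_{j's'}=0 .$$

Weil's bound [24] states that $|\sum_\omega\chi(f(\omega))|\le(\deg f)\sqrt p$ for monic $f$ that is not a square. It follows that
$$p^{-1}\sum_\omega\prod_u\chi(\omega+l_u)=\mathbb E\prod_u\epsilon_{l_u}+O_r(p^{-1/2}),$$
where the $\epsilon_l$ are independent random signs. Replacing the characters by these signs thus costs $o(1)$ in total.

The central limit theorem, with convergence of moments, now gives (2) with
$$w(\xi)=d^{-1}\,\mathbb E\,\mathrm{tr}\prod_u\sigma^{-2}\overline{Z(\xi_u)}Z(\xi_u)^{\mathsf T}.$$
The $d$ components of $Z$ are independent circular Gaussian processes with the covariance above. That covariance is continuous and vanishes at infinity. By unitary invariance, each expected matrix product is a multiple of the identity. These facts give (H1) and (H2), with the stated $\mu$. ∎

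This example includes the regime of several fixed points. For binary symbols and $d\ge3$, the atom at zero gives $\mathcal T\eta\le\Gamma(\eta)/2$ for constant $\eta$. Since $e(1)\approx0.45>1/3$, we have $\mathcal T1<1$. Homogeneous density evolution therefore stalls at a BER above $Q(1)>0.15$ at every noise level. In contrast, $\eta^*\to\infty$ as $\sigma\to0$, because $\Psi$ diverges on bounded sets while $\Psi^*\le\log2$.

**Proof of Theorem 4.** We first record a comparison. Let $M,M'\succeq0$ and $f(s,s')=F(V+sM+s'M')$. By (3), $\partial_sf$ is nonincreasing in $s'$, so
$$f(s,s')+f(s',s)\ge f(s,s)+f(s',s').$$
Hence replacing two independent gains by one common gain cannot increase $\mathbb EF$. By repetition, the same holds for merging any groups of gains.

Let $U$ be the real Fourier or DCT-II matrix of size $n$, with row frequencies $\theta_\omega\in[0,\pi]$. For a step function $\lambda$, the matrix $U^{\mathsf T}\mathrm{diag}(\lambda(\theta_\omega))U$ is within $o(1)$ in $\|\cdot\|_2$ of the Toeplitz matrix of $\lambda(|\theta|)$. Indeed, for $\lambda=\cos j\theta$ they differ in boundedly many entries, and the general case follows by $L^2$ approximation.

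Let $\zeta_1,\dots,\zeta_K$ be independent stationary processes, each taking a fresh value from $\mu$ at the points of a unit Poisson process. For fixed $H$, consider
$$\Lambda_N(\theta)=H^{\mathsf T}\mathrm{diag}\bigl(\zeta_i(N|\theta|)\bigr)H,\qquad|\theta|\le\pi .$$
The ergodic theorem and reversibility show that (2) holds almost surely for rational $\xi$, with $w(\xi)=\mathbb E\prod_u\zeta_1(\xi_u)$. There are only $O(N)$ jumps, so it holds for all $\xi$. This $w$ is continuous and satisfies (H2). By Corollary 2 and Theorem 1,
$$\mathbb E\,F\Bigl((U\otimes H)^{\mathsf T}\mathrm{diag}\bigl(\zeta_i(N\theta_\omega)\bigr)(U\otimes H)\Bigr)\to\Psi^*(\mu)\tag{21}$$
when first $n\to\infty$, with either an upper or a lower limit, and then $N\to\infty$.

Condition on the Poisson points and merge all gains with the same index $i$. The matrix in (21) becomes $I\otimes H^{\mathsf T}DH$, whose information per user is $F(H^{\mathsf T}DH)$. This proves the upper bound.

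For the lower bound, start from $U^{\mathsf T}DU$ and merge the gains whose frequencies lie in the same Poisson interval. The result is the matrix in (21) with $K=1$. ∎

## 6 Comparison with earlier work and discussion

Earlier proofs of the replica formula across a first-order transition average over the signatures. They cover independent chips [5, 6] and products containing an independent random factor [7]. For rotationally invariant matrices, [8] treats high temperature. For structured transforms, [25] establishes replica optimality of message passing when the fixed point is unique. Theorem 1 needs neither randomness in $S$ nor a restriction on the number of fixed points.

Corollary 2 gives an exact limit for the information rate of diffuse intersymbol interference channels, a quantity usually studied through bounds [22]. Theorem 4 proves the real, bounded, symmetric-input version of the Fourier prediction in [4]. It also shows that no orthogonal matrix does better.

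Several ingredients come from earlier work:

- Section 3 adapts the tree and cactus expansions of [9–12] to delay-dependent variances and to incoherence without a rate.
- That a decoding front reaches the global minimum of a potential is the threshold saturation phenomenon [15]. It was developed for coupled random matrices in [16, 17, 19], and the shift argument is related to [18].
- Integrating an achievable error to obtain the information follows [20], and [6] uses spatial coupling for this purpose.

What we add is that no coupled ensemble has to be constructed. Condition (H2) makes the given matrix couple itself, and identity (17) supplies the potential for an arbitrary spectrum.

In summary, diffuse deterministic signatures obey the replica formula, and BP with few pilots approaches their optimal BER. Our proof gives no rate of convergence. It identifies the optimal BER only with an arbitrarily small fraction of pilots; without pilots it gives the lower bound. Finally, (H2) fails when all delays coincide, unless $\mu$ is a point mass. We have not determined whether incoherence alone implies the replica formula for synchronous deterministic signatures.

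## References

1. Y. Kabashima, A statistical-mechanical approach to CDMA multiuser detection: propagating beliefs in a densely connected graph, arXiv (2002).
2. T. Tanaka, IEEE Trans. Inf. Theory 48 (2002).
3. K. Takeda, S. Uda and Y. Kabashima, Europhys. Lett. 76 (2006).
4. A. Tulino, G. Caire, S. Verdú and S. Shamai, IEEE Trans. Inf. Theory 59 (2013).
5. G. Reeves and H. Pfister, IEEE Trans. Inf. Theory 65 (2019).
6. J. Barbier, N. Macris, M. Dia and F. Krzakala, IEEE Trans. Inf. Theory 66 (2020).
7. J. Barbier, N. Macris, A. Maillard and F. Krzakala, arXiv:1802.08963.
8. Y. Li, Z. Fan, S. Sen and Y. Wu, arXiv:2212.10624.
9. R. Dudeja, Y. M. Lu and S. Sen, Ann. Probab. 51 (2023); R. Dudeja, S. Sen and Y. M. Lu, IEEE Trans. Inf. Theory 70 (2024).
10. T. Wang, X. Zhong and Z. Fan, arXiv:2206.13037.
11. N. Gorini, C. Jones, D. Kunisky and L. Pesenti, arXiv:2604.11729.
12. M. Bayati, M. Lelarge and A. Montanari, Ann. Appl. Probab. 25 (2015); C. Jones and L. Pesenti, Fourier analysis of iterative algorithms, arXiv (2024).
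13. J. Mingo and R. Speicher, J. Funct. Anal. 262 (2012).
14. M. Opper and O. Winther, J. Mach. Learn. Res. 6 (2005); J. Ma and L. Ping, IEEE Access 5 (2017); S. Rangan, P. Schniter and A. Fletcher, IEEE Trans. Inf. Theory 65 (2019).
15. S. Kudekar, T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory 57 (2011).
16. K. Takeuchi, T. Tanaka and T. Kawabata, IEEE Trans. Inf. Theory 61 (2015); C. Schlegel and D. Truhachev, IEEE Trans. Inf. Theory 59 (2013).
17. F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, Phys. Rev. X 2 (2012); D. Donoho, A. Javanmard and A. Montanari, IEEE Trans. Inf. Theory 59 (2013).
18. A. Yedla, Y.-Y. Jian, P. Nguyen and H. Pfister, IEEE Trans. Inf. Theory 60 (2014).
19. K. Takeuchi, Orthogonal approximate message-passing for spatially coupled linear models, IEEE Trans. Inf. Theory 70 (2024).
20. A. Montanari and D. Tse, Proc. IEEE Information Theory Workshop (2006).
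21. D. Palomar and S. Verdú, IEEE Trans. Inf. Theory 52 (2006); G. Reeves, H. Pfister and A. Dytso, Proc. IEEE ISIT (2018).
22. S. Shamai and R. Laroia, IEEE Trans. Inf. Theory 42 (1996).
23. B. Conrey, A. Granville, B. Poonen and K. Soundararajan, Ann. Inst. Fourier 50 (2000).
24. H. Iwaniec and E. Kowalski, *Analytic Number Theory*, AMS (2004), Chapter 11.
25. L. Liu, Y. Chi, S. Huang and Z. Zhang, arXiv:2512.24087.
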